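# Stable Delay Models of Partially Observed Dynamical Systems: Existence and the Number of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural delay differential equations describe a partially observed system through finitely many past outputs. Takens' theorem shows that such a model can be exact along true trajectories, but not that an exact model can be stable. We prove that it can. Whenever the delay coordinate map of a stable system is an embedding, the outputs solve a delay equation that is stable on its entire infinite-dimensional state space. We then determine how many delays this takes. For a finely sampled scalar output of an $m$-dimensional system, the least number of equally spaced delays is $(1+o(1))\,m^2/\pi^2$, whereas $2m$ generically suffice for exactness. Below this threshold every continuously differentiable exact model is unstable. The obstruction comes from equal spacing: with $2m$ suitably spaced delays, the true trajectories of a generic system, even a chaotic one, can be made locally attracting at any prescribed rate.

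## 1 Introduction

We ask which stable, partially observed systems can be represented by a stable delay differential equation, and how many delays are needed. Given a system
$$
\dot z(t)=g(z(t)),\qquad x(t)=h(z(t)),\qquad z(t)\in\mathbb R^m,\ x(t)\in\mathbb R^n, \tag{1}
$$
we look for a closed equation for its output,
$$
\dot x(t)=f(\mathbf x(t)),\qquad \mathbf x(t)=\big(x(t),x(t-\tau),\dots,x(t-K\tau)\big). \tag{2}
$$

Schlaginhaufen et al. [2021] take $f$ to be a neural network, which gives a *neural delay differential equation* (NDDE). They observe that a model fitted to stable data can diverge from new initial histories, and counter this with a Lyapunov–Razumikhin penalty. This presupposes that fit and stability are compatible, which is not obvious. The true histories form an $m$-dimensional subset of a function space, and all remaining directions have to be damped. Yet $f$ acts only on the newest value, while the rest of the history is merely shifted.

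Known representation results concern exactness. Schlaginhaufen et al. [2021] and Monsel et al. [2024] derive it from the embedding theorems of Takens [1981] and Sauer et al. [1991]. Liu and Xiu [2026] give exact models of linear systems with at most $m$ samples. Realization theory prescribes critical eigenvalues, or a vector field on an invariant manifold [Buono and LeBlanc, 2008; Rybakowski, 1994]. The "stable embeddings" of Eftekhari et al. [2018] and Ng and Kutz [2026] refer to the conditioning of the delay map.

Two lines of work come closer to our question. Berry and Das [2023] bound the excess Lyapunov exponent of a discrete-time reconstruction. Fueyo et al. [2022] prove that a triple characteristic root of a scalar equation with two delays dominates all other roots, and find numerically that the analogue for three delays can fail.

In summary, we prove three results. First, globally stable exact models exist whenever the delay map is an embedding. Up to $2m+1$ additional delays, the only obstruction lies in the linearization (Theorem 1). Second, for finely sampled scalar outputs, this obstruction has the sharp threshold $K\sim m^2/\pi^2$ (Theorem 2). Third, unequal spacing restores Takens' count for local stability, also on arbitrary attractors (Theorem 3).

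## 2 Model and background

### 2.1 Time-delay systems

Let $r$ be the largest delay, and let $\mathcal C_r=\mathcal C([-r,0],\mathbb R^n)$ carry the supremum norm $\|\cdot\|_r$. We write $x_t(\psi)=x(t+\cdot)$ for the state reached from the initial history $\psi$. The *characteristic roots* of
$$
\dot x(t)=\sum_{k=0}^K A_kx(t-k\tau)+u(t)
$$
are the zeros of $\det(sI-\sum_kA_ke^{-sk\tau})$. We use two classical facts [Hale and Verduyn Lunel, 1993; Diekmann et al., 1995]. If all roots satisfy $\operatorname{Re}s<-\gamma$, there are $\gamma_1>\gamma$ and $C_0$ with
$$
\|x_t\|_r\le C_0e^{-\gamma_1(t-t_0)}\|x_{t_0}\|_r+C_0\int_{t_0}^te^{-\gamma_1(t-s)}|u(s)|\,ds. \tag{3}
$$
If $f$ is $C^1$, $f(0)=0$, and the linearization of (2) has a root with $\operatorname{Re}s>0$, then the origin is unstable.

### 2.2 Exact delay models

Throughout, $g$ and $h$ are smooth, $\varphi_t$ is the flow of $g$, and $L_gh=Dh\,g$. Except in Theorem 3, we assume that $g(0)=0$, $h(0)=0$, and that $G=Dg(0)$ is Hurwitz. We put $H=Dh(0)$. We fix a closed, forward invariant neighborhood $Z$ of $0$ inside the basin of attraction. For a globally stable system, $Z=\mathbb R^m$ is allowed.

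The delay coordinate map is
$$
E_K(z)=\big(h(\varphi_{K\tau}z),\dots,h(\varphi_\tau z),h(z)\big).
$$
We call it an *embedding* if it is injective and proper on $Z$, and $DE_K(z)$ is injective for all $z\in Z$. This property persists when $K$ increases. For compact $Z$, it holds generically with $K=2m$ [Takens, 1981; Sauer et al., 1991].

**Definition 1.** The model (2) is *exact* if $f(E_K(z))=L_gh(\varphi_{K\tau}z)$ for all $z\in Z$.

Thus an exact model continues every true history correctly for all time. Differentiating at $z=0$ shows that $(A_0,\dots,A_K)=Df(0)$ satisfies
$$
HG=\sum_{k=0}^KA_kHe^{-k\tau G}. \tag{4}
$$
We call any real solution of (4) a *linear model* with $K$ delays.

### 2.3 Stability of time-delay systems

**Definition 2.** The model (2) is *globally stable with rate* $\gamma>0$ if for every $R$ there is an $M$ such that
$$
\|x_t(\psi)\|_r\le Me^{-\gamma t}\|\psi\|_r\qquad\text{for all } t\ge0,\ \|\psi\|_r\le R.
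$$
It is *globally exponentially stable* if $M$ does not depend on $R$.

Both notions concern all continuous histories, including those that (1) cannot produce.

## 3 Representing stable dynamics

All proofs are given in Appendix A.

**From linear to global stability.** Our first result holds for every sampling time $\tau$ and every output dimension.

**Theorem 1.** *Let $E_K$ be an embedding. Suppose some linear model with $K$ delays has all its characteristic roots in $\operatorname{Re}s<-\gamma<0$. Put $N=\lfloor 2m/n\rfloor+1$. Then there is a smooth exact model with $K+N$ delays that is globally stable with rate $\gamma$. If $Z$ is compact, it can be chosen globally Lipschitz and globally exponentially stable.*

We start from a nearly linear stable equation and correct it in a thin tube around the embedded set. The danger is that a solution re-enters the tube again and again. The $N$ extra delays act as consistency checks. In the limit of a vanishing tube, they force almost every visit to continue an earlier one along the true flow, so that the correction dies out.

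A suitable linear model always exists when the memory is long enough.

**Corollary 1.** *Let $E_{K_0}$ be an embedding for some $K_0$, and let the eigenvalues of $G$ lie in $\operatorname{Re}s<-\gamma<0$. Then for all large $K$ there is a smooth exact model with $K$ delays that is globally stable with rate $\gamma$.*

**Approximation by NDDEs.** Global stability yields approximation over an infinite time horizon.

**Corollary 2.** *Let $Z$ be compact, let $f$ be the model of Theorem 1, and let $0<\gamma'<\gamma$ and $\varepsilon>0$. There is a ReLU network whose NDDE, with the same delays, satisfies*
$$
\|x_t^{NN}(\psi)-x_t(\psi)\|_r\le\varepsilon e^{-\gamma't}\|\psi\|_r\qquad\text{for all }t\ge0,\ \psi\in\mathcal C_r.
$$

Every globally exponentially stable model also meets the continuous Razumikhin condition used by Schlaginhaufen et al. [2021], with $V(x)=|x|^2$ and a long enough horizon $r_V$. Indeed, let $qM^2e^{-2\gamma(r_V-r)}<1$. Along a solution, the premise $V(x(t+s))\le qV(x(t))$ for $s\in[-r_V,0]$ then forces $x(t)=0$, where the decay condition is trivial. Gielen et al. [2013] treat the discrete-time counterpart.

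**The number of delays.** Let $\Lambda$ be the spectral radius of $G$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$, depending only on $\varepsilon$, with the following property. Let $n=1$, $m\ge m_0$ and $\tau\Lambda\le c/m$, and let $E_{K_0}$ be an embedding for some $K_0\le m^2/\pi^2$. Then:*

1. *There is a smooth, exact, globally stable model with $K\le(1+\varepsilon)m^2/\pi^2$ delays.*
2. *If $K\le(1-\varepsilon)m^2/\pi^2$, the origin is unstable for every exact $C^1$ model with $K$ delays.*

The threshold applies to every system satisfying the hypotheses. For example, the embedding hypothesis holds for every observable linear system with $\tau\Lambda<\pi$, with $K_0=m-1$.

By Theorem 1, the statement reduces to one about the functions
$$
\Delta(s)=s-a(e^{-s}),\qquad a(w)=\sum_{k=0}^Ka_kw^k,\quad a_k\in\mathbb R. \tag{5}
$$
The constant $\pi^2$ comes from an inequality that does not involve $K$.

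**Proposition 1.** *If $\Delta$ has no zero in $\operatorname{Re}s>0$, then $\Delta(s)\ge e^{-\pi^2/s}$ for all $s>0$.*

In contrast, $m$ zeros near the origin push $\Delta(s)$ down to roughly $e^{-m^2/(Ks)}$. Comparing the exponents gives the lower bound, and a construction shows that nothing is lost. Zeros are always counted with multiplicity.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $m\le K\le(1-\varepsilon)m^2/\pi^2$. If $\Delta$ has at least $m$ zeros in $|s|\le cm/K$, then it has a zero in $\operatorname{Re}s>0$.*

**Proposition 3.** *For every $\varepsilon>0$ there are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let the list $\mu_1,\dots,\mu_m$ be closed under conjugation, with $|\mu_j|\le c/m$. Then there is a function (5) with $K\le(1+\varepsilon)m^2/\pi^2$ such that $\Delta(s)/\prod_j(s-\mu_j)$ is entire and has no zero in $\operatorname{Re}s\ge0$.*

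The proofs rest on the observation that $\Delta$ has no unstable zero exactly when $we^{a(w)}$ omits the value $1$ in the unit disk. This brings in the elliptic modular function. Omitted values are an established tool in simultaneous stabilization [Blondel, 1994; Bergweiler and Eremenko, 2013]. A square-root scale is also familiar from multiple zeros of polynomials with small coefficients [Borwein et al., 1999].

**Unequal delays and general attractors.** We now drop the assumption that (1) has an equilibrium. Let $J=(h,L_gh,\dots,L_g^{d-1}h)$. For $d=2m+1$ and generic $(g,h)$, this map is an injective immersion on a given compact set [Takens, 1981].

**Theorem 3.** *For every $d\ge2$ there are $0<\theta_1<\dots<\theta_{d-1}$ with the following property. Let $n=1$, let $Z$ be compact with $\varphi_t(Z)\subset\operatorname{int}Z$ for $t>0$, and let $J$ be an injective immersion on $Z$. For every $\gamma>0$ and all sufficiently small $\tau$, there is a smooth equation*
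$$
\dot x(t)=f\big(x(t),x(t-\tau\theta_1),\dots,x(t-\tau\theta_{d-1})\big)
$$
*that is solved for $t\ge r$ by every output $h(\varphi_tz)$, $z\in Z$. Moreover, the set $\mathcal H\subset\mathcal C_r$ of histories of these outputs satisfies, for some $M$,*
$$
\operatorname{dist}(x_t(\psi),\mathcal H)\le Me^{-\gamma t}\operatorname{dist}(\psi,\mathcal H)
$$
*for all $t\ge0$ and all $\psi$ near $\mathcal H$. The same conclusion holds with $(1+o(1))d^2/\pi^2$ equally spaced delays, as $d\to\infty$.*

**Choice of hyperparameters.** Injectivity of the delay map is not a sufficient criterion for choosing $K$. For $K=2m$ and large $m$, Proposition 2 excludes stable exact models as soon as $\tau\Lambda$ is below an absolute constant. The proposition does not assume exactness. It applies to any learned $C^1$ model with an equilibrium that has $m$ sufficiently slow modes. Theorem 3 gives a reason to make the individual delays trainable, as Monsel et al. [2024] do.

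## 4 Conclusion

Exactness and global stability are compatible whenever the delay map is an embedding. With equally spaced delays and a finely sampled scalar output, their combination takes asymptotically $m^2/\pi^2$ delays. These are representation results, and we make no claim about training. Theorem 1 gives no explicit bound on the overshoot or the Lipschitz constant. We leave open the threshold for vector outputs, and whether $O(m)$ unequal delays also suffice for global stability.

## A Proofs

Auxiliary notation is local to each subsection, and $C$ may change from line to line.

### A.1 Proof of Theorem 1

Rescale time so that $\tau=1$. Put $r=K+N$, $E=E_r$ and $\Sigma=E(Z)$. For $\mathbf x=(x_0,\dots,x_r)$ and $0\le j\le N$, let $P_j\mathbf x=(x_j,\dots,x_{j+K})$. Then
$$
P_jE(z)=E_K(\varphi_{N-j}z),\qquad P_{i+j}\mathbf x(t)=P_i\mathbf x(t-j). \tag{6}
$$
Since $E_K$ is an embedding, $E_K(Z)$ and $\Sigma$ are closed. Gluing local left inverses with a partition of unity gives a smooth $\Pi:\mathbb R^{n(K+1)}\to\mathbb R^m$ with $\Pi\circ E_K=\mathrm{id}$ on $Z$.

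**Step 1: a stable equation in general position.** Let $A$ be the given linear model, and set
$$
b(\mathbf y)=A\mathbf y+e^{-|\mathbf y|^2}|\mathbf y|^2p(\mathbf y),
$$
where $p:\mathbb R^{n(K+1)}\to\mathbb R^n$ is a polynomial of degree less than $N$. For almost every $p$, the following holds.

> **(T)** There are no $z\in Z\setminus\{0\}$ and $\zeta\in\mathbb R^m$ with $(DE(z)\zeta)_j=b(P_jE(z))$ for all $j=1,\dots,N$.

To see this, we count dimensions as in Sauer et al. [1991]. Let $U$ be the open set of $z$ in the basin for which $P_1E(z),\dots,P_NE(z)$ are distinct and nonzero. It contains $Z\setminus\{0\}$, because $E_K$ is injective on $Z$ and the basin has no nonzero periodic point. A polynomial of degree less than $N$ can take arbitrary values at $N$ distinct points. Hence
$$
(z,\zeta,p)\mapsto\big((DE(z)\zeta)_j-b(P_jE(z))\big)_{j=1}^N\in\mathbb R^{nN}
$$
is a submersion for $z\in U$. Its zero set has codimension $nN>2m$, so its projection to the space of polynomials has measure zero.

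Fix a small $p$ satisfying (T). By Grönwall's inequality, (3) then holds for $\dot x=b(P_0\mathbf x)+u$, with some $\gamma_1>\gamma$. Also, $b$ is globally Lipschitz.

**Step 2: the correction.** Let $\tilde v$ be a smooth function on $\mathbb R^m$ that equals $L_gh(\varphi_rz)-b(P_0E(z))$ on $Z$, and put $v=\tilde v\circ\Pi$. By (4), $v(0)=0$ and $Dv(0)=0$. For any smooth $\chi$ with values in $[0,1]$ and $\chi=1$ on $\Sigma$, the model
$$
f(\mathbf x)=b(P_0\mathbf x)+\chi(\mathbf x)\,v(P_N\mathbf x) \tag{7}
$$
is exact. Its solutions satisfy
$$
\dot x(t)=b(P_0\mathbf x(t))+\theta(t)\,v(P_N\mathbf x(t))\quad\text{a.e.},\qquad 0\le\theta\le1. \tag{8}
$$
Two estimates hold uniformly over all measurable $\theta$ in (8).

- **(a)** Solutions with bounded initial histories are uniformly bounded on bounded time intervals. This follows from (3) by the method of steps, since $v(P_N\mathbf x(t))$ depends only on values up to time $t-N$.
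- **(b)** There is a $\delta>0$ such that $\|x_0\|_r\le\delta$ implies $\|x_t\|_r\le C_0e^{-\gamma t}\|x_0\|_r$. This follows from (3), Grönwall's inequality and $v(\mathbf y)=O(|\mathbf y|^2)$.

**Step 3: a tube of width zero.** Let $B_\rho$ be the closed ball of radius $\rho$ about $0$. Call a solution of (8) *$\rho$-relaxed* if $\theta(t)=0$ for almost every $t$ with $\mathbf x(t)\notin\Sigma\cup B_\rho$.

**Claim 1.** *There is a finite nondecreasing function $c(\rho)$, tending to $0$ as $\rho\to0$, with the following property. For all $\rho,R>0$ there is a $T$ such that every $\rho$-relaxed solution on $[0,T]$ with $\|x_0\|_r\le R$ has $\|x_T\|_r\le c(\rho)$.*

*Proof.* Let $Z_\rho=\{z\in Z:|E_K(z)|\le\rho\}$ and $O_\rho=\bigcup_{t\ge0}\varphi_t(Z_\rho)$. The sets $Z_\rho$ are compact neighborhoods of $0$ that shrink to $\{0\}$ as $\rho\to0$. By asymptotic stability, the sets $O_\rho$ are relatively compact in $Z$ and also shrink to $\{0\}$.

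Put $\mathcal T=\{t\ge0:\mathbf x(t)\in\Sigma\}$ and $z(t)=\Pi(P_N\mathbf x(t))$. On $\mathcal T$ we have $z(t)\in Z$ and $\mathbf x(t)=E(z(t))$. Discard the isolated points of $\mathcal T$, the times at which (8) or the condition on $\theta$ fails, and all their integer translates. This removes a null set.

Let $t\in\mathcal T$ be a remaining time with $t>r$ and $z(t)\ne0$. Difference quotients along $\mathcal T$ give $\dot{\mathbf x}(t)=DE(z(t))\dot z(t)$. By (T) and (6), there is a $j\in\{1,\dots,N\}$ with
$$
\dot x(t-j)\ne b(P_0\mathbf x(t-j)).
$$
Hence $\theta(t-j)\neq0$, so $\mathbf x(t-j)\in\Sigma\cup B_\rho$. Moreover, (6) gives
$$
E_K(z(t))=P_{N-j}\mathbf x(t-j).
$$
If $\mathbf x(t-j)\in B_\rho$, this implies $z(t)\in Z_\rho$. If $\mathbf x(t-j)\in\Sigma$, the right side equals $E_K(\varphi_jz(t-j))$, so $z(t)=\varphi_jz(t-j)$.

Iterate this backwards in time. For almost every $t\in\mathcal T$, either $z(t)\in O_\rho$, or $z(t)=\varphi_{t-t_0}z(t_0)$ for some $t_0\in\mathcal T\cap[0,r]$. By (a) and properness, $z(t_0)$ lies in a compact subset of $Z$ that depends only on $R$. Attraction is uniform on this set. So there is a $T_0=T_0(R,\rho)$ such that $z(t)\in O_\rho$ in both cases once $t\ge T_0$.

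For almost every $t\ge T_0$, the last term of (8) is therefore bounded by
$$
\bar v(\rho)=\sup\{|v(\mathbf y)|:\mathbf y\in E_K(O_\rho)\text{ or }|\mathbf y|\le\rho\}.
$$
Now (a) and (3) give the claim with $c(\rho)=\rho+C_0\bar v(\rho)/\gamma_1$. ∎

**Step 4: a tube of positive width.** We use a compactness argument of the kind familiar from robustness of differential inclusions [Clarke et al., 1998]. Let $R_i=2^i\delta$. Choose $\rho_i>0$ with $\rho_i\to\infty$ and $c(\rho_i)<R_{i-1}$ for $i\ge1$.

For each $i$ there are $T_i,\epsilon_i>0$ with the following property. If $\chi$ vanishes on
$$
F_i=\{\mathbf x:|\mathbf x|\ge\rho_i,\ \operatorname{dist}(\mathbf x,\Sigma)\ge\epsilon_i\},
$$
then every solution of (7) with $\|x_0\|_r\le R_i$ has $\|x_{T_i}\|_r\le R_{i-1}$.

Indeed, (a) gives a bound $\|x_r\|_r\le R'$. Take $T$ from Claim 1 for $(\rho_i,R')$, and set $T_i=T+r$. Suppose that $\epsilon_i=1/k$ fails for every $k$, with cutoffs $\chi_k$ and solutions $x^k$. The functions $y^k=x^k(r+\cdot)$ are uniformly bounded and uniformly Lipschitz on $[-r,T]$. Along a subsequence, $y^k\to y$ uniformly and $\chi_k(\mathbf y^k)\to\theta$ weak-$*$ in $L^\infty(0,T)$. The limit solves (8). Wherever $\mathbf y(t)\notin\Sigma\cup B_{\rho_i}$, we have $\chi_k(\mathbf y^k(t))=0$ for large $k$. So $y$ is $\rho_i$-relaxed by dominated convergence. But $\|y_T\|_r\ge R_{i-1}>c(\rho_i)$, contradicting Claim 1.

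Since $\rho_i\to\infty$, the union of the $F_i$ is closed. It is disjoint from $\Sigma$. Choose $\chi$ to vanish on it. Every solution then descends through the balls of radius $R_i$ until (b) applies. Together with (a), this proves global stability with rate $\gamma$.

If $Z$ is compact, take $\chi$ compactly supported. Then $f$ is globally Lipschitz, and (3) gives $\|x_t\|_r\le C_0e^{-\gamma t}\|\psi\|_r+C$. For $\|\psi\|_r\ge1$, this is the required estimate up to time $\gamma^{-1}\log\|\psi\|_r$. At that time the state lies in a fixed ball, from which global stability applies. Hence $M$ is independent of $R$. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $L$ be a left inverse of $DE_{K_0}(0)$. The equation
$$
\dot x(t)=-(\gamma+1)x(t)+\big(HG+(\gamma+1)H\big)e^{K\tau G}L\,\big(x(t-(K-K_0)\tau),\dots,x(t-K\tau)\big)
$$
satisfies (4). On $\operatorname{Re}s\ge-\gamma$, the delayed part of its characteristic matrix has norm at most $Ce^{\gamma K\tau}\|e^{K\tau G}\|$, which tends to $0$ as $K\to\infty$. Since $|s+\gamma+1|\ge1$ there, this half-plane contains no root for large $K$. Apply Theorem 1. ∎

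**Corollary 2.** Let $0<\delta\le1$. The function $f-AP_0$ is smooth, bounded and zero at the origin. Cutting it off outside a large ball changes it by at most $\delta|\mathbf x|/2$. Interpolate the result on a fine regular triangulation with a vertex at $0$, so that the gradient error is at most $\delta/2$. Adding $AP_0$ gives a continuous piecewise affine map $f^{NN}$ with finitely many pieces and $|f^{NN}(\mathbf x)-f(\mathbf x)|\le\delta|\mathbf x|$. Every such map is a ReLU network [Arora et al., 2018].

Grönwall's inequality gives
$$
\|x_t^{NN}(\psi)-x_t(\psi)\|_r\le\delta Ce^{Ct}\|\psi\|_r.
$$
Choose $\gamma''\in(\gamma',\gamma)$ and $T$ with $Me^{-\gamma T}\le\frac12e^{-\gamma''T}$. For small $\delta$ we obtain $\|x_T^{NN}\|_r\le e^{-\gamma''T}\|\psi\|_r$. By iteration, both solutions are bounded by $Ce^{-\gamma''t}\|\psi\|_r$, with $C$ independent of $\delta$. This proves the assertion beyond a fixed time. Before that time, the displayed bound proves it for small $\delta$. ∎

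### A.3 Proofs of Propositions 1 and 2

Let $\mathbb D$ be the open unit disk, and let
$$
\lambda(q)=16q\prod_{k\ge1}\Big(\frac{1+q^{2k}}{1+q^{2k-1}}\Big)^8,\qquad q\in\mathbb D,
$$
be the elliptic modular function. It vanishes only at $0$, omits the value $1$, increases on $(0,1)$, and satisfies
$$
\lambda(e^{-s})+\lambda(e^{-\pi^2/s})=1,\qquad\operatorname{Re}s>0. \tag{9}
$$
We also use its subordination property [Nehari, 1947]. If $F$ is holomorphic on $\mathbb D$, vanishes exactly at $0$ and omits $1$, then $F=\lambda\circ\omega$ for a holomorphic $\omega:\mathbb D\to\mathbb D$ with $\omega(0)=0$.

**Proposition 1.** Put $F(w)=we^{a(w)}$, so that $F(e^{-s})=e^{-\Delta(s)}$. If $F(e^{-s})=1$, then $\Delta(s)=2\pi ik$ for an integer $k$, and so $\Delta(s-2\pi ik)=0$. Hence $F$ omits $1$ on $\mathbb D$, and $F=\lambda\circ\omega$.

Inverting $\lambda$ near $0$ shows that $\omega$ has real Taylor coefficients and $\omega'(0)>0$. Also, $\omega$ has no zero except $0$. Schwarz's lemma gives $0<\omega(w)\le w$ on $(0,1)$, so $F(w)\le\lambda(w)$ there. The case $a=0$ shows that $\lambda(w)\ge w$. By (9),
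$$
e^{-\Delta(s)}\le1-\lambda(e^{-\pi^2/s})\le1-e^{-\pi^2/s}.
$$
Taking logarithms proves the proposition. ∎

We will use the following estimate twice. If $\Phi$ is entire and has at least $d$ zeros in $|s-s_0|\le cR$, with $c\le\frac12$, then
$$
\max_{|s-s_0|\le cR}|\Phi|\le(4c)^d\max_{|s-s_0|\le R}|\Phi|. \tag{10}
$$
It follows by dividing out $d$ linear factors and applying the maximum principle.

**Proposition 2.** Suppose that $\Delta$ has no zero in $\operatorname{Re}s>0$. Set
$$
B=1+\sum_k|a_k|,\qquad\eta=\varepsilon/8,\qquad s_*=\frac{2m}{\eta K},\qquad d=\lfloor(1-\eta)m\rfloor.
$$

*Lower bound for $\Delta(s_*)$.* The product formula and $|\omega(w)|\le|w|$ give
$$
\operatorname{Re}a(w)=\log\Big|\frac{F(w)}w\Big|\le\log16-8\sum_{k\ge1}\log(1-|w|^k)\le\frac{C}{1-|w|}.
$$
So, for an absolute constant $C_1$, the harmonic function $U=C_1K-\operatorname{Re}a$ is positive on $|w|\le e^{-1/K}$. Its Fourier coefficients on the boundary circle give $|a_k|\le2eU(0)$ for $1\le k\le K$. Also, $|a_0|\le C_1K+U(0)$. Since $s_*\ge2/K$, Harnack's inequality gives
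$$
U(0)\le CK\,U(e^{-s_*})\le CK\big(C_1K+\Delta(s_*)\big).
$$
Hence $B\le CK^3(1+\Delta(s_*))$. Now use Proposition 1 and $\pi^2/s_*\le(1-\varepsilon)\eta m/2$ to obtain
$$
B\le Cm^6e^{(1-\varepsilon)\eta m/2}\,\Delta(s_*). \tag{11}
$$

*Upper bound for $\Delta(s_*)$.* On $|s|\le m/K$ we have $|\Delta|\le Be^m$. By (10) and Cauchy's estimate,
$$
|\Delta^{(i)}(0)|\le B(4ec)^m(K/c)^i,\qquad0\le i\le m.
$$
Define the functional $\ell(\phi)=-\phi'(0)-\sum_ka_k\phi(k)$. Then $\ell(e^{-st})=\Delta(s)$ and $\ell(t^i)=(-1)^i\Delta^{(i)}(0)$.

Let $\phi_j(t)=T_{|j|}(1-2t/K)$, where $T_j$ is the Chebyshev polynomial. In powers of $t/K$, the coefficients of $\phi_j$ alternate in sign. Their absolute values therefore sum to $T_{|j|}(3)\le6^{|j|}$. Choose $c$ with $24e\,c^\eta\le e^{-1}$. Then
$$
|\ell(\phi_j)|\le B(4ec)^m(6/c)^d\le Be^{-m}\qquad\text{for }|j|\le d.
$$
For $|j|>d$ we use $|\ell(\phi_j)|\le2j^2/K+B\le3Bj^2$.

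Put $\alpha=Ks_*/2=m/\eta$, and expand
$$
\exp\Big(\alpha\Big(\frac{\zeta+\zeta^{-1}}2-1\Big)\Big)=\sum_{j\in\mathbb Z}p_j\zeta^j.
$$
The $p_j$ are nonnegative, even in $j$, and sum to $1$. Taking $|\zeta|=1$ gives $e^{-s_*t}=\sum_jp_j\phi_j(t)$ on $[0,K]$. Taking $\zeta=e^\eta$ gives
$$
p_j\le e^{\alpha(\cosh\eta-1)-\eta|j|}\le e^{(1/2+\eta)\eta m-\eta|j|}.
$$
In particular, the expansion converges in $C^1$. Applying $\ell$ yields
$$
\Delta(s_*)\le Be^{-m}+3B\sum_{|j|>d}j^2p_j\le C_\varepsilon Bm^2e^{-(1-\varepsilon/2)\eta m/2}.
$$
With (11), this gives $1\le C_\varepsilon m^8e^{-\varepsilon\eta m/4}$, which fails for large $m$. ∎

### A.4 Proof of Proposition 3

We first construct polynomials with prescribed zeros and a known limit. Write $\|\sum q_kw^k\|^2=\sum|q_k|^2$.

**Lemma 1.** *Let $m\to\infty$ with $m^2/K\to\kappa\in(0,\infty)$. For each $m$, take $m$ nodes, closed under conjugation and within $o(1/m)$ of $1$. Let $\mathcal V$ be the space of complex polynomials of degree at most $K$ vanishing at the nodes, with multiplicity. Let $Q$ be the orthogonal projection of the constant $1$ onto $\mathcal V$. Then $Q$ is real, $\|Q\|\le1$, all its zeros other than the prescribed ones lie in $|w|>1$, and*
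$$
Q(w)\to e^{-\kappa/(1-w)}\quad\text{locally uniformly on }\mathbb D.
$$

*Proof.* Reality and the norm bound are immediate. We have $\langle q,Q\rangle=q(0)$ for $q\in\mathcal V$. In particular, $Q\ne0$ and $Q(0)=\|Q\|^2$.

The location of the additional zeros is classical [Kumaresan, 1983]. If $Q=(w-\zeta)q$ with $q\in\mathcal V$, then $wq\in\mathcal V$ is orthogonal to $Q$. Hence $|\zeta|^2\|q\|^2=\|q\|^2+\|Q\|^2$, and $|\zeta|>1$.

*Coincident nodes.* Suppose first that all nodes equal $1$. Then $\mathcal V^\perp$ consists of the coefficient sequences that are polynomials in $k\in\{0,\dots,K\}$ of degree less than $m$. An orthogonal basis is given by the Hahn polynomials with both parameters zero [Koekoek et al., 2010, §9.5]:
$$
t_j(k)=\sum_{i=0}^k\frac{(-j)_i(j+1)_i(-k)_i}{(i!)^2(-K)_i},\qquad
\frac1{\|t_j\|^2}=\frac{2j+1}{K+1}\prod_{i=1}^j\frac{K+1-i}{K+1+i}.
$$
As $t_j(0)=1$, the $k$th coefficient of $Q$ is $\delta_{k0}-\sum_{j<m}t_j(k)/\|t_j\|^2$. Fix $k$ and put $y=j^2/K$. Uniformly in $j<m$,
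$$
t_j(k)=L_k(y)+o(1),\qquad\|t_j\|^{-2}=\frac{2j+1}K\big(e^{-y}+o(1)\big),
$$
where $L_k$ is the Laguerre polynomial. The coefficient therefore tends to $\delta_{k0}-\int_0^\kappa L_k(y)e^{-y}dy$. Since $\sum_kL_k(y)w^k=(1-w)^{-1}e^{-yw/(1-w)}$, these limits are the Taylor coefficients of $e^{-\kappa/(1-w)}$. The norm bound turns this into locally uniform convergence.

*Moving the nodes.* Fix $\eta\in(0,\frac12)$. Suppose $q$ has degree at most $K$, norm at most $1$, and $d\le2m$ zeros within $o(1/m)$ of $1$. Let $\nu_1,\dots,\nu_{d'}$ also lie within $o(1/m)$ of $1$, with $d'\le d-\eta m$. We show that $q$ is within $o(1)$ of a polynomial of degree at most $K$ vanishing at the $\nu_j$.

Choose $\epsilon\to0$ such that all these points lie within $\epsilon/(2m)$ of $1$. On $|w-1|\le1/m$ we have $|q|\le\sqrt{K+1}\,e^{K/m}\le C^m$. By (10), $|q|\le C^m\epsilon^d$ on $|w-1|\le\epsilon/m$. Put
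$$
Y(w)=\Big(\frac1L\sum_{k<L}w^k\Big)^{d'},\qquad L=\lfloor K/(2m)\rfloor.
$$
On the smaller disk, $|Y|\ge2^{-d'}$ for large $m$. Let $I(w)=\sum_{i<d'}c_i\prod_{j\le i}(w-\nu_j)$ be the Hermite interpolant of $q/Y$ at the $\nu_j$. Cauchy's formula for divided differences gives $|c_i|\le C^m\epsilon^d(m/\epsilon)^i$. On the unit circle,
$$
\Big|\frac1L\sum_{k<L}w^k\Big|\,|w-\nu_j|\le\frac2L+\frac1m\le\frac Cm.
$$
Therefore $\|YI\|\le C^m\epsilon^{\eta m}\to0$. The polynomial $q-YI$ has the required zeros and degree.

*General nodes.* Let $Q_\pm$ be the projections for $m\pm\lceil\eta m\rceil$ nodes at $1$. By the previous paragraph, $Q_+$ is within $o(1)$ of $\mathcal V$. Thus $\langle Q_+,Q\rangle=Q_+(0)+o(1)$, which gives
$$
\|Q-Q_+\|^2=\|Q\|^2-\|Q_+\|^2+o(1).
$$
The same argument for the pair $(Q_-,Q)$ gives $\|Q\|^2\le\|Q_-\|^2+o(1)$. The coincident case now yields
$$
\limsup\|Q-Q_+\|^2\le e^{-(1-\eta)^2\kappa}-e^{-(1+\eta)^2\kappa},\qquad Q_+\to e^{-(1+\eta)^2\kappa/(1-w)}.
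$$
Let $\eta\to0$. ∎

We turn to the proposition. Fix $\beta\in(0,1)$. It suffices to consider any sequence of lists with $m\to\infty$ and $m\max_j|\mu_j|\to0$, and to construct $\Delta$ for large $m$ with $K\le m^2/(\beta\pi)^2+m+3$. Logarithms are principal, and we write
$$
u=1-w,\qquad\kappa=\beta\pi^2,\qquad x_0=1/\beta,\qquad W(w)=u^2e^{-\kappa/u},\quad W(1)=0.
$$

**Step 1: a model with infinitely many delays.** On $\overline{\mathbb D}\setminus\{1\}$ define
$$
p(w)=\Big(\frac1u+\frac{2}{\pi^2\beta(1-\beta)}\log\frac2u\Big)^{-1},\qquad F(w)=\lambda\big(we^{-(1/\beta-1)p(w)}\big).
$$
Since $\operatorname{Re}p>0$, the function $F$ is well defined, omits $1$, and has a simple zero at $0$ and no other zero. Put $\sigma=-\log w+(1/\beta-1)p(w)$. As $w\to1$ in $\overline{\mathbb D}$, direct expansion gives
$$
\frac{\pi^2}\sigma=\frac\kappa u+2\log\frac2u-\frac{\beta^2\pi^2}2+o(1).
$$
By (9) and $\lambda(q)\sim16q$, we get $1-F=(c_0+o(1))W$ for some $c_0>0$. In particular, $F$ extends continuously with $F(1)=1$.

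It follows that $F=we^{a_\infty}$, where $a_\infty$ is holomorphic on $\mathbb D$, continuous on $\overline{\mathbb D}$, and real on $[-1,1]$. The function $D=-\log w-a_\infty$ satisfies $D/W\to c_0$ as $w\to1$.

**Step 2: replacing $W$ by polynomials.** Apply Lemma 1 with degree $\lceil m^2/(\beta\kappa)\rceil$ and nodes $1-\beta(1-e^{-\mu_j})$. Call the result $Q_m$, and put
$$
W_m(w)=(u+1/m)^2\,Q_m(1-\beta u).
$$
This real polynomial vanishes at the points $e^{-\mu_j}$, and all its other zeros lie outside $\overline{\mathbb D}$. It converges to $W$ locally uniformly on the disk $\{|1-\beta u|<1\}$, which contains $\overline{\mathbb D}\setminus\{1\}$ and $[-x_0,0]$.

The convergence is uniform on $\overline{\mathbb D}$. Indeed, there $1-|1-\beta u|^2\ge\beta(1-\beta)|u|^2$. So $\|Q_m\|\le1$ and the Cauchy–Schwarz inequality give $|Q_m(1-\beta u)|\le C\min(1/|u|,m)$. Hence $|W_m|\le C(|u|+1/m)$, which controls a neighborhood of $1$.

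**Step 3: dividing the logarithm.** For $X=W$ or $X=W_m$, define
$$
S[X](w)=\int_0^{x_0}\frac{dx}{X(-x)(x+w)},\qquad
T[X](w)=\log(x_0+w)+\int_0^{x_0}\frac{X(w)-X(-x)}{X(-x)(x+w)}\,dx.
$$
Off the negative axis, $X\,S[X]=-\log w+T[X]$. By Step 2, $S[W_m]\to S[W]$ uniformly near $1$. Also, $T[W_m]\to T[W]$ uniformly on $\overline{\mathbb D}$. Here Cauchy's estimate controls the difference quotients when $w$ is near $[-x_0,0]$.

Set $R=-(a_\infty+T[W])/W$, so that $D=W(S[W]+R)$. By Step 1, $R$ extends continuously to $1$, and $(S[W]+R)(1)=c_0$. Thus $R$ is holomorphic on $\mathbb D$ and continuous on $\overline{\mathbb D}$. Its Fejér means $R_m$ are real polynomials of degree at most $m$ that converge to $R$ uniformly on $\overline{\mathbb D}$.

The only nonpolynomial term of $T[W_m]$ is $\log(x_0+w)$. To remove it, factor $W_m=W^+W^-$ over the reals, where $W^+$ contains exactly the zeros with $\operatorname{Re}w\ge0$, and $W^+(0)=1$. Put
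$$
V(w)=w^mW^+(w),\qquad e_m(w)=V(w)\int_{x_0}^\infty\frac{dx}{V(-x)(x+w)}.
$$
Then $e_m+\log(x_0+w)$ is a real polynomial of degree less than $\deg V$. To see this, truncate the integral at $x_1$ and split it as above. The result is $\log(1+w/x_1)-\log(x_0+w)$ plus such a polynomial. Now let $x_1\to\infty$.

The polynomial $W^+(-w)$ has nonnegative coefficients. Hence $W^+(-x)\ge\max(1,|W^+(w)|)$ for $x\ge1\ge|w|$, and
$$
|e_m(w)|\le Cx_0^{-m}\min(1,|W^+(w)|)\qquad\text{on }\overline{\mathbb D}.
$$
Further, $W^-/W_m(0)$ is a product of factors $1+\alpha w+\alpha'w^2$ with $\alpha,\alpha'\ge0$. Each has real part at least $1$ when $|\arg w|\le\pi/4$. Since $W_m(0)\to e^{-\kappa}$, we conclude that $e_m\to0$ uniformly on $\overline{\mathbb D}$, and $e_m/W_m\to0$ uniformly on $\overline{\mathbb D}\cap\{|\arg w|\le\pi/4\}$.

**Step 4: the model.** Define
$$
a^{(m)}=-\big(T[W_m]+W_mR_m+e_m\big),\qquad\Delta(s)=s-a^{(m)}(e^{-s}).
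$$
Then $a^{(m)}$ is a real polynomial of degree at most $\deg W_m+m$, as required. It converges to $a_\infty$ uniformly on $\overline{\mathbb D}$. On $\operatorname{Re}w>0$,
$$
D_m:=-\log w-a^{(m)}=W_m\cdot\big(S[W_m]+R_m+e_m/W_m\big), \tag{12}
$$
and the second factor is holomorphic there. So $\Delta$ vanishes at the $\mu_j$.

Choose a small relatively open neighborhood $\mathcal N$ of $1$ in $\overline{\mathbb D}$ on which $|D|\le1$ and $|S[W]+R|\ge c_0/2$. For large $m$, uniform convergence gives three facts:

- $we^{a^{(m)}(w)}\ne1$ on $\overline{\mathbb D}\setminus\mathcal N$;
- $|D_m|<2\pi$ on $\mathcal N$;
- the second factor in (12) has no zero on $\mathcal N$.

Suppose $\Delta(s)=0$ with $\operatorname{Re}s\ge0$, and put $w=e^{-s}$. By the first fact, $w\in\mathcal N$. Write $s=-\log w+2\pi ik$. Then $D_m(w)=-2\pi ik$, so $k=0$ by the second fact. By the third, $w$ is a zero of $W_m$ of the same order as the zero $s$ of $\Delta$. The only zeros of $W_m$ in $\overline{\mathbb D}$ are prescribed ones, which proves the proposition. ∎

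### A.5 Proof of Theorem 2

Since $DE_{K_0}(0)$ is injective, the pair $(G,H)$ is observable. As $n=1$, the minimal and characteristic polynomials of $G$ coincide. Put $a_k=\tau A_k$ in (5). The zeros of $\Delta$ are then $\tau$ times the characteristic roots, and (4) reads $H\Delta(\tau G)=0$. Multiplying on the right by powers of $G$ shows that this is equivalent to $\Delta(\tau G)=0$. So (4) holds exactly when $\Delta$ vanishes at the $m$ eigenvalues of $\tau G$, with multiplicity.

For part 1, Proposition 3 with $\varepsilon/2$ gives a linear model with all roots in $\operatorname{Re}s<0$. Any right half-plane contains only finitely many roots, so they lie in $\operatorname{Re}s<-\gamma$ for some $\gamma>0$. Add zero coefficients if there are fewer than $K_0$ delays. Theorem 1 costs $2m+1\le\varepsilon m^2/(2\pi^2)$ further delays.

For part 2, take $A=Df(0)$, and add zero coefficients if $K<m$. Since $\tau\Lambda\le c/m\le cm/K$, Proposition 2 gives a characteristic root with positive real part. ∎

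### A.6 Proof of Theorem 3

**Step 1: the delays.** We construct $0=\theta_0<\dots<\theta_{d-1}$ and a real function $\Delta(s)=s-\sum_ka_ke^{-s\theta_k}$ whose only zero in $\operatorname{Re}s\ge0$ is $s=0$, of order exactly $d$.

For $d=1$, take $\Delta(s)=s$. Given $\Delta$ for some $d$, and $\theta>\theta_{d-1}$, put
$$
\tilde\Delta(s)=\int_0^s\big(1-e^{-\theta(s-\sigma)}\big)\Delta'(\sigma)\,d\sigma.
$$
Termwise integration shows that $\tilde\Delta$ has the required form with the new delay $\theta$, and that $\tilde\Delta=\Delta+O(1/\theta)$ uniformly on $\operatorname{Re}s\ge0$. Its zero at $0$ has order exactly $d+1$. Let $c=\Delta^{(d)}(0)/d!$. For small $s$ in the closed right half-plane, uniformly in $\theta$,
$$
\tilde\Delta(s)=cs^d\big[\Theta(\theta s)+O(|s|\min(1,|\theta s|))\big],\qquad
\Theta(\zeta)=d\int_0^1(1-e^{-\zeta y})(1-y)^{d-1}dy.
$$
On this half-plane, $\operatorname{Re}\Theta>0$ except at $0$. Also, $\Theta'(0)>0$ and $\Theta\to1$ at infinity. So $|\Theta(\zeta)|\ge c'\min(1,|\zeta|)$ with $c'>0$. Hence $\tilde\Delta$ has no zero there with $0<|s|\le s_0$, where $s_0$ is independent of $\theta$. For large $\theta$, it has none with $|s|\ge s_0$ either. This completes the induction.

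For equally spaced delays, take $\Delta$ from Proposition 3 with $d$ nodes at $0$. The remaining steps apply to both choices, with $c=\Delta^{(d)}(0)/d!$.

**Step 2: an attracting ODE.** We use the projection feedback of Hauser and Hindman [1995]. The map $J$ embeds a neighborhood of $Z$. It satisfies $DJ\,g=SJ+e\,L_g^dh$, where $S$ is the shift matrix and $e$ is the last unit vector of $\mathbb R^d$. Choose a row $k$ and a matrix $P\succ0$ such that $A_c=S+ek$ satisfies $A_c^\top P+PA_c\preceq-4\gamma P$.

For $\xi$ near $J(Z)$, let $J(\Pi\xi)$ be the point of the embedded manifold nearest to $\xi$ in the $P$-norm. Put
$$
\nu=\xi-J(\Pi\xi),\qquad F(\xi)=L_g^dh(\Pi\xi)+k\nu.
$$
The ODE $\dot\xi=S\xi+eF(\xi)$ reads $\dot\xi=(DJ\,g)(\Pi\xi)+A_c\nu$. As $\nu$ is $P$-orthogonal to the manifold,
$$
\tfrac d{dt}\,\nu^\top P\nu=2\nu^\top PA_c\nu\le-4\gamma\,\nu^\top P\nu.
$$
Let $\Phi(t,z)$ be the linearized flow along $J(\varphi_tz)$. It follows that we can fix $T>0$ with
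$$
\operatorname{dist}\big(\Phi(T,z)\zeta,\ \operatorname{ran}DJ(\varphi_Tz)\big)\le\tfrac13e^{-\gamma T}|\zeta|\qquad(z\in Z,\ \zeta\in\mathbb R^d). \tag{13}
$$

**Step 3: the delay equation.** Consider
$$
\tau\dot x(t)=\sum_ka_kx(t-\tau\theta_k)+c\tau^du(t). \tag{14}
$$
In the time variable $t/\tau$, its characteristic function is $\Delta$. We apply the spectral decomposition at the root $0$ [Hale and Verduyn Lunel, 1993, Ch. 7]. The generalized eigenspace consists of the polynomials of degree less than $d$, and solutions decay exponentially on its invariant complement. The forcing enters the polynomial part through $\operatorname{Res}_{s=0}e^{s\vartheta}/\Delta(s)$, whose leading term is $\vartheta^{d-1}/(c\,(d-1)!)$. Write the decomposition as
$$
x(t+s)=\sum_{j<d}\xi_j(t)\frac{s^j}{j!}+\tau^{d-1}\omega_t(s/\tau).
$$
Then, with $C,\alpha>0$ independent of $\tau$,
$$
\dot\xi=S\xi+(e+O(\tau))u,\qquad
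\|\omega_t\|\le Ce^{-\alpha t/\tau}\|\omega_0\|+C\int_0^te^{-\alpha(t-t')/\tau}|u(t')|\,dt'. \tag{15}
$$
Let $\hat\xi$ collect the derivatives at $s=0$ of the polynomial of degree less than $d$ interpolating $x(t+s)$ at $s=-\tau\theta_0,\dots,-\tau\theta_{d-1}$. It is a linear function of the samples. Moreover, $\hat\xi=\xi+B_\tau\omega$ for a linear map with $\|B_\tau\|\le C$.

Let $\Gamma(z)(s)=h(\varphi_{r+s}z)$, so that $\mathcal H=\Gamma(Z)$. Mark by a star the coordinates of $\Gamma(z)$ and the input that the true trajectory requires in (14). Taylor's formula gives, in $C^2$ near $Z$,
$$
\xi^*=J+O(\tau),\qquad\hat\xi^*=J+O(\tau),\qquad\omega^*=O(\tau),\qquad u^*=L_g^dh+O(\tau). \tag{16}
$$
Thus $\Pi\circ\hat\xi^*=\mathrm{id}+O(\tau)$ has a smooth inverse $\iota$ near $Z$. On a fixed neighborhood of $J(Z)$, set
$$
F_\tau=F+(u^*-F\circ\hat\xi^*)\circ\iota\circ\Pi,
$$
and extend it by a cutoff. Then $F_\tau=F+O(\tau)$ in $C^1$ near $J(Z)$, and $F_\tau\circ\hat\xi^*=u^*$ on $Z$. So (14) with $u=F_\tau(\hat\xi)$ is solved by all true outputs.

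**Step 4: attraction.** Give $\mathcal C_r$ the equivalent norm $|\xi|+\|\omega\|$. The variational equation along the solution from $\Gamma(z)$ obeys (15), with
$$
\delta u=\big(DF(J(\varphi_tz))+O(\tau)\big)(\delta\xi+B_\tau\delta\omega).
$$
For initial variations of norm at most $1$, Grönwall's inequality bounds the solution on $[0,T]$, uniformly in $\tau$ and $z$. Substituting this bound in (15) gives
$$
\|\delta\omega_t\|\le C(e^{-\alpha t/\tau}+\tau),\qquad\delta\xi(T)=\Phi(T,z)\,\delta\xi(0)+O(\tau).
$$
By (13) and (16), for small $\tau$ the derivative of the time-$T$ map at $\Gamma(z)$ sends the unit ball to within $\frac12e^{-\gamma T}$ of $\operatorname{ran}D\Gamma(\varphi_Tz)$.

Fix such a $\tau$. The time-$T$ map is $C^1$, the set $\mathcal H$ is compact, and $\varphi_T(Z)\subset\operatorname{int}Z$. Linearizing at a nearest point of $\mathcal H$ therefore shows that, near $\mathcal H$, this map contracts the distance to $\mathcal H$ by the factor $e^{-\gamma T}$. Iteration, together with Lipschitz dependence on the initial history over $[0,T]$, gives the stated estimate. ∎
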